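\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{On the Monotonicity of the Update Variance of Adaptive Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Liu showed that the variance $V_t$ of the magnitude of an adaptive gradient update increases with the time step $t$. Their model has i.i.d.\ Gaussian gradients, no momentum and a simply averaged preconditioner. We determine how far this result extends. We construct a bounded, symmetric, i.i.d.\ gradient for which $V_t$ strictly decreases from the second step on. Nevertheless, every exchangeable sequence of nonzero gradients satisfies $V_s\le(4-2\sqrt2)V_t$ for all $s\le t$, and the constant $4-2\sqrt2\approx1.17$ is optimal. Exact monotonicity holds for every i.i.d.\ Gaussian scale mixture, however heavy its tails, and the Gaussian curve is a lower bound for this whole class. For a block of $d$ coordinates sharing a preconditioner, monotonicity holds for all such mixtures if and only if $d\le2$. We also give a moment criterion that carries both monotonicity and its failure over to exponential averaging.
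\end{abstract}

\section{Introduction}

Adaptive methods such as RMSProp \citep{rmsprop} and Adam \citep{adam} are often run with a learning rate warmup. \citet{radam} attributed the need for it to a large variance of the adaptive learning rate in the first steps. \citet{source} answered that the variance of the magnitude of the \emph{update} is smallest in the first steps. For i.i.d.\ centered Gaussian gradients, no momentum and a simply averaged preconditioner, they found that this variance is
\begin{equation}\label{eq:gauss}
V_t^{G}=1-\frac{t\,\Gamma(t/2)^2}{\pi\,\Gamma((t+1)/2)^2},
\end{equation}
which increases from $0$ to $1-2/\pi$. Their computation depends on the Gaussian assumption, and their own transformer histograms are far from the Gaussian prediction. This leaves open whether another gradient distribution can reverse the trend, and by how much.

We answer both questions. Write $V_t$ for the variance of the update magnitude in the same model with a general gradient distribution. Our contributions are as follows.
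(1) For exchangeable nonzero gradients, $V_s\le(4-2\sqrt2)V_t$ whenever $s\le t$. No moment, symmetry or centering assumption is needed (\textit{Section~\ref{sec:exch}}).
(2) For i.i.d.\ Gaussian scale mixtures, $V_t$ is strictly increasing and $V_t\ge V_t^G$ (\textit{Section~\ref{sec:mix}}).
(3) For a symmetric i.i.d.\ gradient with four values, $V_2>V_3>V_4>\cdots$. Such examples show that $4-2\sqrt2$ cannot be lowered (\textit{Section~\ref{sec:example}}).
(4) For exponential averaging with decay close to $1$, the variance still increases at every step for Gaussian gradients and still decreases in our example. It can also decrease for Gaussian mixtures if the tails are heavy or if three or more coordinates share a preconditioner (\textit{Sections~\ref{sec:ema}--\ref{sec:stable}}).

\section{Related works}

\textbf{The distribution of the adaptive update.}
Without momentum and without the numerical offset $\epsilon$, one coordinate of Adam evolves as
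\[
n_t=\beta n_{t-1}+(1-\beta)g_t^2,\qquad
\theta_t=\theta_{t-1}-\lambda\frac{g_t}{\sqrt{n_t/(1-\beta^t)}},\qquad n_0=0,
\]
and the update is $\Delta\theta=(\theta_t-\theta_{t-1})/\lambda$. Both \citet{radam} and \citet{source} replace the exponential average by a simple one. \citet{ma} stressed the dependence between the numerator and the denominator, observed that the magnitude of the first update has variance zero, and simulated later steps with Gaussian gradients. More recently, \citet{zhou} studied the update for equal decay rates under a local Gaussian model. To our knowledge, \eqref{eq:gauss} is the only earlier result on the monotonicity of $V_t$.

\textbf{Self-normalized sums and Gaussian mixtures.}
Our problem concerns the mean of a self-normalized sum of positive variables. The limit theory of self-normalized sums is classical \citep{logan,gine}, whereas we compare two finite sample sizes. Computing moments of such ratios by Laplace transforms is a standard technique; see \citet{fuchs}. Gaussian scale mixtures include the Student, Laplace and logistic laws \citep{andrews}, as well as the symmetric stable laws proposed for gradient noise by \citet{simsekli}. \citet{ent} prove comparison inequalities for unnormalized sums of these mixtures. The analysis of our example adapts the argument that the Bernstein polynomials of a convex function are monotone in the degree \citep{temple}.

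\section{Notation and Preliminaries}\label{sec:prelim}

Let $X_i=|g_i|$, and assume throughout that $X_i>0$ almost surely. For $0<\beta\le1$ put
\[
c_t=\sum_{k=0}^{t-1}\beta^k,\qquad
U_t^\beta=\frac{X_t}{\big(c_t^{-1}\sum_{i=1}^t\beta^{t-i}X_i^2\big)^{1/2}},\qquad
V_t^\beta=\Var U_t^\beta .
\]
For $\beta<1$ we have $U_t^\beta=|\Delta\theta|$. The case $\beta=1$ is simple averaging, and we then omit the superscript. If a block of $d$ coordinates shares one preconditioner, the same formulas with $X_i=\|g_i\|_2$ describe the norm of the update of that block.

For $x\in(0,\infty)^t$ define
\[
R(x)=\frac{\sum_i x_i}{(t\sum_i x_i^2)^{1/2}}\in[t^{-1/2},1].
\]
Suppose that $X_1,\dots,X_t$ are exchangeable, meaning that their joint law is invariant under permutations. Averaging over the index in the numerator gives
\begin{equation}\label{eq:basic}
\E U_t^2=1,\qquad r_t:=\E U_t=\E R(X_1,\dots,X_t),\qquad V_t=1-r_t^2 .
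\end{equation}
For i.i.d.\ copies of $X$, the limit $V_\infty=\lim_t V_t$ exists. If $\E X^2<\infty$, the law of large numbers gives $V_\infty=1-(\E X)^2/\E X^2$. Otherwise $U_t\to0$ in probability while $\E U_t^2=1$, so $r_t\to0$ and $V_\infty=1$.

We will use Chebyshev's association inequality: under any probability measure on the line, a nondecreasing function and a nonincreasing function have nonpositive covariance.

\subsection{Exponential Averaging in the First Steps}

Since $t\beta^{t-1}\le c_t\le t$, each ratio $t\beta^{t-i}/c_t$ lies in $[\beta^{t-1},\beta^{1-t}]$. Hence
\begin{equation}\label{eq:pathwise}
\beta^{(t-1)/2}U_t\le U_t^\beta\le\beta^{-(t-1)/2}U_t .
\end{equation}
For exchangeable gradients, the standard deviations of $U_t^\beta$ and $U_t$ therefore differ by at most $\beta^{-(t-1)/2}-1$. This is less than $0.01$ for $\beta=0.999$ and $t\le20$. Later times are treated in Section~\ref{sec:ema}.

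\section{Exchangeable gradients}\label{sec:exch}

By \eqref{eq:basic}, comparing two times amounts to comparing $R$ on a sample and on a random subsample. We first do this for a fixed sample.

\begin{proposition}\label{prop:sub}
Let $2\le s<t$ and $x\in(0,\infty)^t$, and let $S$ be a uniformly random $s$-element subset of $\{1,\dots,t\}$. Then
\[
1-\E R(x_S)\le C_s\,(1-R(x)),\qquad C_s=\min\{4-2\sqrt2,\ 1+s^{-1/2}\}.
\]
\end{proposition}

\begin{proof}
Scale $x$ so that $\sum_i x_i^2=t$. Let $M$ and $Q$ be the averages of $x_i$ and $x_i^2$ over $S$. Put $r=R(x)$, $\omega=s^{-1/2}$ and $\rho=R(x_S)=M/\sqrt Q$, so that $\omega\le\rho\le1$. The formulas for sampling without replacement give
\begin{equation}\label{eq:moments}
\E Q=1,\qquad \E M=r,\qquad \Var M=\frac{t-s}{s(t-1)}(1-r^2)\le\omega^2(1-r^2).
\end{equation}
We prove three bounds.

\emph{(a) A bound for every $s$.} Let $m^2=r^2+\omega^2(1-r^2)$ with $m>0$. Then $\E M^2\le m^2$ and $m\ge\max\{r,\omega\}$. H\"older's inequality applied to $M=\rho^{1/2}Q^{1/4}(M^2)^{1/4}$ gives
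\begin{equation}\label{eq:holder}
\E\rho\ge r^2/m .
\end{equation}
It follows that
\[
r-\E\rho\le\frac{r\,\omega^2(1-r^2)}{m(m+r)}
\le\frac{\omega^2(1+r)}{2m}(1-r)
\le\frac{\omega+\omega^2}{2}(1-r).
\]
This proves the inequality with constant $1+\omega$. For $s\ge16$ it also gives the constant $37/32<4-2\sqrt2$.

\emph{(b) The case $s=2$.} By Cauchy--Schwarz, $r^2=(\E\rho\sqrt Q)^2\le\E\rho^2$. Since $\rho\ge1/\sqrt2$,
\[
1-\E\rho=\E\frac{1-\rho^2}{1+\rho}\le\frac{1-r^2}{1+1/\sqrt2}\le(4-2\sqrt2)(1-r).
\]

\emph{(c) The case $3\le s\le16$.} Put $A=(1+2\omega)/(1+\omega)$. For $P\ge0$ and $z>0$,
\begin{equation}\label{eq:min}
\min_{y\in\mathbb R}\Big\{Py^2+\frac{(yz-1)^2}{A}\Big\}=\frac{P}{AP+z^2}.
\end{equation}
From $\rho\ge\omega$ we get $A(1+\rho)\le1+2\rho$, and so $A(1-\rho^2)+2\rho^2\le1+\rho$. Apply \eqref{eq:min} with $P=(Q-M^2)/2$ and $z=M$. For every real $y$ this gives
\[
1-\rho\le\frac{1-\rho^2}{A(1-\rho^2)+2\rho^2}\le\frac{y^2}{2}(Q-M^2)+\frac{(yM-1)^2}{A}.
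\]
Take expectations with $y$ fixed. The coefficient of $y^2\Var M$ on the right is $1/A-1/2=1/(2+4\omega)>0$. Thus \eqref{eq:moments} yields
\[
1-\E\rho\le\frac{(1+\omega)(1-r^2)}{2A}\,y^2+\frac{(yr-1)^2}{A}.
\]
Minimize over $y$ by \eqref{eq:min}. With $\nu=(1-\omega)/(1+\omega)$, we obtain
\[
1-\E\rho\le\frac{1-r}{A}\cdot\frac{1+r}{1+\nu r^2}
\le\frac{1+\sqrt{2/(1-\omega)}}{2A}\,(1-r).
\]
The last step uses that the maximum of $(1+r)/(1+\nu r^2)$ over real $r$ is $(1+\sqrt{1+1/\nu})/2$. The resulting constant is at most $7/6$ exactly when
\[
\sqrt{\frac{2}{1-\omega}}\le\frac{4+11\omega}{3(1+\omega)} .
\]
The left side is convex and the right side is concave, so it suffices to check the ends of the interval $[0.25,0.58]$, which contains $\omega$. At $0.25$ we have $\sqrt{8/3}<1.8$. At $0.58$ the left side is below $2.183$ and the right side is above $2.189$. Finally, $7/6<4-2\sqrt2$.
\end{proof}

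Now let $X_1,\dots,X_t$ be exchangeable. Apply the proposition to this random vector, with $S$ independent of it, and take expectations. This gives $1-r_s\le C_s(1-r_t)$. If $r_s\ge r_t$, then $V_s\le V_t$. Otherwise
\[
V_s=(1-r_s)(1+r_s)\le C_s(1-r_t)(1+r_t)=C_sV_t .
\]

For i.i.d.\ gradients, the comparison with the limit is stronger. If $\E X^2=\infty$, then $V_s\le1=V_\infty$. Otherwise scale to $\E X^2=1$, put $r=\E X$, and let $M,Q$ be the averages of $X_i,X_i^2$ over $i\le s$. Again $\E Q=1$, $\E M=r$ and $\E M^2\le m^2$, so \eqref{eq:holder} holds. It gives $r_s^2\ge r^4/m^2\ge2r^2-m^2=r^2-(1-r^2)/s$. Since $V_1=0$, we have proved our main inequality.

\begin{theorem}\label{thm:main}
Let $s\le t$, and let $X_1,\dots,X_t$ be positive and exchangeable. Then
\[
V_s\le(4-2\sqrt2)\,V_t\qquad\text{and}\qquad V_s\le(1+s^{-1/2})\,V_t .
\]
For an i.i.d.\ sequence, moreover, $V_s\le(1+1/s)V_\infty$.
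\end{theorem}

Corollary~\ref{cor:sharp} will show that the constant $4-2\sqrt2$ and the order $1/s$ are optimal.

\section{Gaussian scale mixtures}\label{sec:mix}

Let $g_i=\sigma_iZ_i$ be i.i.d., where $Z_i$ is standard Gaussian in $\mathbb R^d$ and $\sigma_i>0$ is independent of $Z_i$. The law of $\sigma_i$ is arbitrary, and $d=1$ is the usual coordinatewise algorithm. A superscript $G$ refers to the case of constant $\sigma_i$ in the same dimension.

In that case $U_t$ is independent of $Q_t=t^{-1}\sum_{i\le t}X_i^2$, so $r_t^G=\E X/\E\sqrt{Q_t}$. The variable $Q_{t+1}$ is the average of its $t+1$ leave-one-out versions. By strict concavity of the square root, $r_t^G$ is therefore strictly decreasing. We now show that $r_t/r_t^G$ is nonincreasing when $d\le2$.

\textbf{An integral formula.} Put $a=d/2$. Given $\sigma$, the variable $X^2/(2\sigma^2)$ has the Gamma$(a,1)$ law. For $y\in\mathbb R$ let
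\[
z=e^y,\qquad p=\frac{2\sigma^2z}{1+2\sigma^2z},\qquad\text{so that}\qquad\frac{dp}{dy}=p(1-p).
\]
The gamma integral gives
\[
\E[e^{-zX^2}\mid\sigma]=(1-p)^a,\qquad
\E[\sqrt z\,Xe^{-zX^2}\mid\sigma]=\frac{\Gamma(a+\frac12)}{\Gamma(a)}\sqrt p\,(1-p)^a .
\]
Define the bounded functions
\[
I(p)=\int_0^p u^{-1/2}(1-u)^{a-1}\,du,\qquad B(y)=\E I(p),\qquad L(y)=\E(1-p)^a .
\]
The $y$-derivatives of the integrands in $B$ and $L$ are bounded, so
\[
B'=\E\big[\sqrt p\,(1-p)^a\big],\qquad L'=-a\,\E\big[p(1-p)^a\big].
\]
Thus $L$ decreases strictly from $1$ to $0$, and $B$ increases from $0$ to $I(1)$.

Apply the identity $w^{-1/2}=\pi^{-1/2}\int_{\mathbb R}\sqrt z\,e^{-zw}\,dy$ to $w=\sum_{i\le t}X_i^2$, use independence, and integrate by parts. For $t\ge2$ the boundary terms vanish, and
\begin{equation}\label{eq:integral}
r_t=k_a\sqrt t\int_{\mathbb R}B'L^{t-1}\,dy
=k_a\sqrt t\,(t-1)\int_0^1F(\ell)\,\ell^{t-2}\,d\ell ,
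\end{equation}
where $F=B\circ L^{-1}$ and $k_a=\Gamma(a+\frac12)/(\sqrt\pi\,\Gamma(a))$. For constant $\sigma$, the function $F$ equals $F^G(\ell)=I(p_\ell)$, where $p_\ell=1-\ell^{1/a}$.

\begin{proposition}\label{prop:ratio}
If $d\le2$, then $H=F/F^G$ is nonincreasing on $(0,1)$ and $H(0+)=1$.
\end{proposition}

\begin{proof}
Both $F$ and $F^G$ tend to $I(1)$ at $0$. Put $\Phi(\ell)=\sqrt{p_\ell}\,I(p_\ell)$. Since $(F^G)'(\ell)=-1/(a\sqrt{p_\ell})$,
\begin{equation}\label{eq:logder}
\frac{d}{dy}\log H(L(y))=\frac{B'}{B}-\frac{\E[p(1-p)^a]}{\Phi(L)} .
\end{equation}
As $L$ is decreasing, we must show that this is nonnegative.

Substituting $u=pv$ gives $I(p)=\sqrt p\int_0^1v^{-1/2}(1-pv)^{a-1}dv$. Hence
\[
\Phi'(\ell)=-\frac1a\bigg[1+\frac12\int_0^1v^{-1/2}\Big(\frac{1-p_\ell}{1-p_\ell v}\Big)^{1-a}dv\bigg].
\]
The fraction under the integral increases with $\ell$, and $a\le1$. So $\Phi$ is concave, and Jensen's inequality gives
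\begin{equation}\label{eq:jensen}
\Phi(L)\ge\E\,\Phi\big((1-p)^a\big)=\E\big[\sqrt p\,I(p)\big].
\end{equation}
Next, $f(p)=\sqrt p\,(1-p)^a/I(p)$ is decreasing, because
\[
\frac1{f(p)}=\int_0^1\frac{v^{-1/2}}{1-pv}\Big(\frac{1-pv}{1-p}\Big)^a dv
\]
is increasing. Apply Chebyshev's inequality to $f(p)$ and $\sqrt p$, under the law of $p$ reweighted by $I(p)$. The result is
\[
B'\,\E\big[\sqrt p\,I(p)\big]\ge B\,\E\big[p(1-p)^a\big].
\]
Together with \eqref{eq:jensen}, this shows that \eqref{eq:logder} is nonnegative.
\end{proof}

For $t\ge2$, let $\pi_t$ be the probability measure on $(0,1)$ with density proportional to $F^G(\ell)\ell^{t-2}$. By \eqref{eq:integral}, $r_t/r_t^G=\int H\,d\pi_t$. The measure $\pi_{t+1}$ is $\pi_t$ reweighted by the increasing function $\ell$. Proposition~\ref{prop:ratio} and Chebyshev's inequality now give
\[
\frac{r_{t+1}}{r_{t+1}^G}\le\frac{r_t}{r_t^G}\le1=\frac{r_1}{r_1^G}.
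\]
Squaring and using \eqref{eq:basic}, we arrive at the following lower bounds.

\begin{theorem}\label{thm:mix}
Let the gradients be i.i.d.\ Gaussian scale mixtures in dimension $d\in\{1,2\}$. For every $t\ge1$,
\[
V_t\ge V_t^G\qquad\text{and}\qquad
\frac{V_{t+1}-V_t}{1-V_t}\ge\frac{V_{t+1}^G-V_t^G}{1-V_t^G}>0 .
\]
\end{theorem}

\begin{corollary}\label{cor:laws}
For centered Laplace, logistic and Student gradients, and for symmetric stable gradients, $V_t$ is strictly increasing and is at least \eqref{eq:gauss}.
\end{corollary}

\section{What makes the variance decrease?}

\subsection{Can it decrease at every step?}\label{sec:example}

Since $V_1=0$, a decrease can begin no earlier than $t=2$. It does begin there if the magnitude of the gradient is usually constant and occasionally small.

\begin{theorem}\label{thm:example}
Fix $0<x\le1/6$. Let the gradients be i.i.d.\ and symmetric, with $|g_i|=x$ with probability $q$ and $|g_i|=1$ otherwise. For every sufficiently small $q>0$ there is $\gamma>0$ such that
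\[
V_{t+1}-V_t\le-\gamma/t^2\qquad\text{for all }t\ge2 .
\]
Moreover, for every $s\ge2$,
\begin{equation}\label{eq:ratio}
\lim_{x\to0}\,\lim_{q\to0}\,\frac{V_s}{V_\infty}=\frac{2}{1+\sqrt{1-1/s}} .
\end{equation}
\end{theorem}

\begin{proof}
Let $N_t$ count the indices $i\le t$ with $X_i=x$, and put $w=1-x^2$. Then $r_t=\E\phi(N_t/t)$, where
\[
\phi(y)=\frac{1-(1-x)y}{\sqrt{1-wy}},\qquad
\phi''(y)=\frac{(1-x)w}{4}\cdot\frac{3x-1+wy}{(1-wy)^{5/2}} .
\]
Let $D(z)=\max_{[0,z]}\phi''$. Then $D(1)<\infty$, and $D(1/2)<0$ because $x\le1/6$ and $w<1$.

Condition on $N_{t+1}=k$ and put $y=k/(t+1)$. Then $N_t/t$ equals $(k-1)/t$ with probability $y$ and $k/t$ otherwise. Its mean is $y$ and its variance is $y(1-y)/t^2$. For $1\le k\le t$, Taylor's theorem gives
\[
\E[\phi(N_t/t)\mid N_{t+1}=k]-\phi(y)\le\frac{y(1-y)}{2t^2}\,D(k/t).
\]
For $k=0$ and $k=t+1$ the left side is zero. Sum over $k$, using $k(t+1-k)\binom{t+1}{k}=t(t+1)\binom{t-1}{k-1}$. With $J\sim\mathrm{Binomial}(t-1,q)$, we get
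\[
r_t-r_{t+1}\le\frac{q(1-q)}{2t(t+1)}\,\E D\Big(\frac{J+1}{t}\Big).
\]
If $(J+1)/t>1/2$, then $2J\ge t-1$. For $t\ge2$ this event has probability at most $2q$ by Markov's inequality. The last expectation is therefore at most $(1-2q)D(1/2)+2qD(1)$. This number does not depend on $t$, and it is negative for small $q$. In particular $r_t\ge r_2\ge1/\sqrt2$ for $t\ge2$. The first claim follows from $V_{t+1}-V_t=(r_t+r_{t+1})(r_t-r_{t+1})$.

For fixed $x$ and $s$, as $q\to0$,
\[
V_s=2sq\,(1-\phi(1/s))+O(q^2),\qquad
V_\infty=1-\phi(q)^2=q(1-x)^2+O(q^2).
\]
As $x\to0$, $\phi(1/s)$ tends to $\sqrt{1-1/s}$. The iterated limit is thus $2s(1-\sqrt{1-1/s})$, which is \eqref{eq:ratio}.
\end{proof}

The right side of \eqref{eq:ratio} equals $4-2\sqrt2$ at $s=2$, and it is always greater than $1+1/(4s)$.

\begin{corollary}\label{cor:sharp}
The constant $4-2\sqrt2$ in Theorem~\ref{thm:main} is the smallest possible, even for bounded symmetric i.i.d.\ gradients. For each $s\ge2$, the supremum of $V_s/V_\infty$ over i.i.d.\ laws with $V_\infty>0$ lies between $1+1/(4s)$ and $1+1/s$.
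\end{corollary}

\subsection{What changes under exponential averaging?}\label{sec:ema}

Let the $X_i$ be i.i.d. Call their law \emph{regular} if all moments $\mu_j=\E X^j$, $j>0$, are finite and $\E X^{-2\delta}<\infty$ for some $\delta>0$. Define
\[
\kappa=\frac{\mu_4}{\mu_2^2},\qquad \eta=\frac{\mu_3}{\mu_1\mu_2},\qquad K=3\kappa-4\eta+1 .
\]
For $\beta<1$ the increments of $V_t^\beta$ become exponentially small, so \eqref{eq:pathwise} cannot determine their sign. We apply the delta method to the increment itself, which keeps the factor $\beta^t$ in the error term.

\begin{theorem}\label{thm:ema}
For a regular law there are constants $T$ and $C$ such that, for all $\beta\in(0,1]$ and all $t$ with $c_t\ge T$,
\[
\bigg|\frac{c_tc_{t+1}}{\beta^t}\big(V_{t+1}^\beta-V_t^\beta\big)-\frac{\mu_1^2}{4\mu_2}K\bigg|\le\frac{C}{\sqrt{c_t}} .
\]
\end{theorem}

\begin{proof}
Scale so that $\mu_2=1$, and let $Y_0,Y_1,\dots$ be i.i.d.\ copies of $X^2$. Put
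\[
b=\frac1{c_t},\qquad b_k=b\beta^k,\qquad h=\frac{\beta^t}{c_{t+1}}\le b,\qquad
v=\sum_{k<t}b_kY_k,\qquad \xi=v-1 .
\]
Then $(U_t^\beta)^2$ has the law of $Y_0/v$, and $(U_{t+1}^\beta)^2$ has the law of $Y_0/(v+h(Y_t-v))$. All implied constants below are independent of $\beta$ and $t$.

For each fixed $n\ge2$ and all sufficiently small $b$,
\begin{equation}\label{eq:control}
\E|\xi|^n=O(b^{n/2}),\qquad \E v^{-n}=O(1).
\end{equation}
The first bound follows from $\sum_k b_k^2\le b$ and the Marcinkiewicz--Zygmund inequality in the form $\|\xi\|_n\le C_n\|Y_0-1\|_n(\sum_k b_k^2)^{1/2}$. For the second, the weighted AM--GM inequality gives $v\ge\prod_kY_k^{b_k}$. When $nb\le\delta$, Jensen's inequality then gives $\E v^{-n}\le\prod_k\E Y_k^{-nb_k}\le(\E Y_0^{-\delta})^{n/\delta}$.

Fix $j\in\{1,2\}$, and put $a=j/2$ and $W=Y_0^a$. Expand in $h$ and use the independence of $Y_t$:
\[
\Delta_j:=\E(U_{t+1}^\beta)^j-\E(U_t^\beta)^j
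=ah\,\E[W\xi v^{-a-1}]+\frac{a(a+1)}2h^2\,\E[W(Y_t-v)^2v^{-a-2}]+O(h^3).
\]
Here and in the next display, each Taylor remainder is evaluated at a point at least $\min\{1,v/2\}$. H\"older's inequality and \eqref{eq:control} therefore bound its expectation. Expanding about $v=1$ gives
\begin{align*}
\E[W\xi v^{-a-1}]&=\E[W\xi]-(a+1)\E[W\xi^2]+O(b^{3/2})\\
&=b(\mu_{j+2}-\mu_j)-(a+1)\mu_j(\mu_4-1)\sum_{k<t}b_k^2+O(b^{3/2}),\\
\E[W(Y_t-v)^2v^{-a-2}]&=\mu_j(\mu_4-1)+O(b^{1/2}).
\end{align*}
Now $\sum_{k<t}b_k^2=b(1+\beta^t)/(1+\beta)$, $h=b\beta^t+O(b^2)$ and $1-\beta\le b$. Hence $\sum_{k<t}b_k^2-h/2=b/2+O(b^2)$, and
\[
\Delta_j=ahb\Big[\mu_{j+2}-\mu_j-\frac{a+1}{2}\mu_j(\mu_4-1)+O(b^{1/2})\Big].
\]
Thus $\Delta_2=O(hb^{3/2})$ and $\Delta_1=-hb\mu_1K/8+O(hb^{3/2})$. By \eqref{eq:control}, also $\E U_t^\beta+\E U_{t+1}^\beta=2\mu_1+O(b^{1/2})$. Substituting these into
\[
V_{t+1}^\beta-V_t^\beta=\Delta_2-\big(\E U_t^\beta+\E U_{t+1}^\beta\big)\Delta_1
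\]
completes the proof.
\end{proof}

\begin{corollary}\label{cor:ema}
For each law below there is $\beta_0<1$ such that the stated conclusion holds for all $\beta\in[\beta_0,1]$.
\begin{enumerate}
\item[(i)] For a regular one-dimensional Gaussian scale mixture, such as the Gaussian or Laplace law, $V_t^\beta$ is strictly increasing over all $t\ge1$.
\item[(ii)] For the law of Theorem~\ref{thm:example} with $q$ sufficiently small, $V_t^\beta$ is strictly decreasing over all $t\ge2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both $\kappa$ and $\eta$ are multiplicative over independent factors. In case (i) this gives $K=9\kappa_\sigma-8\eta_\sigma+1$, where $\kappa_\sigma,\eta_\sigma$ are the ratios for $\sigma$. Log-convexity of moments gives $\kappa_\sigma\ge\eta_\sigma$, so $K>0$. In case (ii), Theorem~\ref{thm:example} and Theorem~\ref{thm:ema} at $\beta=1$ give $K<0$.

In either case there is an integer $T$ such that the increment has the sign of $K$ whenever $c_t\ge T$. For $\beta$ close to $1$ we have $c_{T+1}\ge T$, which covers every $t>T$. The finitely many remaining increments are continuous in $\beta$, since $U_t^\beta\le\sqrt t$. At $\beta=1$ they have the required strict sign by Theorems~\ref{thm:mix} and~\ref{thm:example}.
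\end{proof}

\subsection{When does a shared preconditioner break monotonicity?}

\begin{corollary}
$V_t$ is increasing for every i.i.d.\ Gaussian scale mixture in $\mathbb R^d$ if and only if $d\le2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:mix} covers $d\le2$. The norm of a standard Gaussian vector in $\mathbb R^d$ has $\kappa=(d+2)/d$ and $\eta=(d+1)/d$. Let $\sigma=1$ with probability $1/4$ and $\sigma=x>0$ otherwise. The resulting law is regular. As $x\to0$, both $\kappa_\sigma$ and $\eta_\sigma$ tend to $4$, so $K\to(8-3d)/d$. For $d\ge3$ and small $x$ we thus have $K<0$. By Theorem~\ref{thm:ema}, $V_t$ is then eventually strictly decreasing.
\end{proof}

\subsection{Stable gradients}\label{sec:stable}

By Corollary~\ref{cor:laws}, stable gradients have increasing $V_t$ under simple averaging. Under exponential averaging they behave differently, however close $\beta$ is to $1$.

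\begin{proposition}\label{prop:stable}
Let the gradients be i.i.d.\ with characteristic function $e^{-|y|^\alpha}$, where $0<\alpha<2$. If $\beta\uparrow1$ and $t(1-\beta)\to\tau\in(0,\infty)$, then
\[
V_t^\beta\longrightarrow\frac\alpha2\cdot\frac{1-e^{-\tau}}{1-e^{-\alpha\tau/2}} .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:pathwise}, $\E U_t^\beta\le\beta^{-t/2}r_t\to0$, so only the second moment matters. Let $Y_k$ be i.i.d.\ copies of $g^2$, and let $W_k$ be i.i.d.\ copies of $|Z|^\alpha$ for a standard Gaussian $Z$ independent of $g$. Then
\[
\Lambda(z):=\E e^{-zY_0}=\E e^{i\sqrt{2z}\,gZ}=\E e^{-(2z)^{\alpha/2}W_0}.
\]
The substitution $y=(2z)^{\alpha/2}$ gives
\[
\E\frac{Y_0}{\sum_{k<t}\beta^kY_k}
=\int_0^\infty-\Lambda'(z)\prod_{k=1}^{t-1}\Lambda(\beta^kz)\,dz
=\E\frac{W_0}{\sum_{k<t}\beta^{k\alpha/2}W_k}.
\]
The law of $\sqrt{W_0}$ is regular. By \eqref{eq:control} with decay $\beta^{\alpha/2}$, the right side is $(1+o(1))/\sum_{k<t}\beta^{k\alpha/2}$. Multiplying by $c_t$ and summing the two geometric series gives the limit.
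\end{proof}

The limit tends to $1$ as $\tau\to0$ and to $\alpha/2$ as $\tau\to\infty$. For Cauchy gradients it is $(1+e^{-\tau/2})/2$. So Corollary~\ref{cor:ema}(i) fails without a moment assumption. Letting $\alpha\to0$ also shows that no finite constant extends Theorem~\ref{thm:main} to all $\beta<1$.

\section{Concluding Remark}

In the model of \citet{source}, the variance of the update magnitude increases for every Gaussian scale mixture, but not for every i.i.d.\ gradient. Their broader conclusion holds without the Gaussian assumption: an earlier variance can exceed a later one by a factor of at most $4-2\sqrt2$, and this factor is optimal.

\textit{Implications.} \textbf{Reading measured variances.} \citet{source} report architectures whose variance falls below the Gaussian prediction. Under simple averaging, Theorem~\ref{thm:mix} excludes i.i.d.\ Student, Laplace or symmetric stable noise as an explanation. Likewise, a ratio $V_s/V_t$ above $4-2\sqrt2$ for some $s<t$ excludes every exchangeable model with nonzero gradients. \textbf{Scope.} Like the theory of \citet{source}, our results assume no momentum and $\epsilon=0$. The threshold $\beta_0$ in Corollary~\ref{cor:ema} depends on the law and is not explicit. We have not determined whether $V_t^\beta$ increases for Gaussian gradients at every $\beta\in(0,1)$.

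\end{document}
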